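\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ee}{\mathbf 1}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\MIN}{\mathsf{MIN}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm i}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\xo}{x^{\mathrm{out}}}
\title{Minimum-coordinate elimination on a simplex:\\
sharp conditioning thresholds for worst-case and typical accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

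\begin{document}
\maketitle
\begin{abstract}
A simple heuristic for projecting onto a simplex with $n$ vertices
repeatedly discards the vertex of most negative affine weight. Kosachev
showed that deciding whether it is always exact for a given Hessian is
coNP-complete. We determine how large its error is, in terms of $n$ and
the condition number $\kappa$. If $\log\kappa\,\log n\to c<\pi^2$, the
worst ratio of the returned distance to the true distance tends to
$\sec(c/2\pi)$. If $c>\pi^2$, the ratio is
$\exp(n^{1-\pi^2/c+o(1)})$. It is exponentially large in $n$ for every
fixed $\kappa>1$, however close to one. Typical behavior is very
different. For an inverse Wishart Hessian the rule is exact with high
probability, for each given target, up to the sharp threshold
$(\log\kappa)^2\log n=32$. For fixed moderate $\kappa$, its expected loss
obeys a small relative bound that does not grow with $n$. Exactness for
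all Hessians and all targets has a third threshold,
$\sqrt n\log\kappa=4$. The worst-case upper bound measures the rotation
of a Cholesky factor. An explicit Toeplitz construction attains it, with
each group of deletions making the next group negative.
\end{abstract}

\section{Introduction}
Deleting a most negative coordinate and solving again is an inexpensive
way to turn an affine minimizer into a point of the simplex. The result
need not be optimal. Kosachev~\cite{kosachev} characterized the Hessians
for which it is always optimal and proved that they are hard to
recognize. His results do not say whether the error on other Hessians is
large or small, or whether it is common or rare. We answer both questions
for well-conditioned problems, where one would most expect the rule to
be reliable.

\subsection{Problem and error measure}
Put $P=\{1,\ldots,n\}$. For nonempty $J\subseteq P$, let $\Delta_J$ be
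the set of probability vectors supported in $J$. Fix a symmetric positive
definite (SPD) matrix $A$ and a \emph{target} $y$ with $\ee\T y=1$. Up to
an additive constant, every strictly convex quadratic program on the
simplex has the form
\begin{equation}\label{eq:qp}
 \min_{x\in\Delta_P}F(x),\qquad
 F(x)=\tfrac12\|x-y\|_A^2,\qquad \|v\|_A^2=v\T Av.
\end{equation}
Let $x^*$ be its solution, and let $y^J$ minimize $F$ on the affine hull
of $\Delta_J$. Thus $y^P=y$.

Following \cite{kosachev}, we write $\MIN$ for the following procedure.
Begin with $J=P$. While $y^J$ has a negative entry, remove from $J$ an
index at which $y^J$ is smallest. The last affine minimizer is the output
$\xo$. A deletion of $h$ from $J$ is \emph{safe} if the minimizer of $F$
on $\Delta_J$ vanishes at $h$. An unsafe deletion strictly increases the
optimal value on the current face. Hence $\xo=x^*$ exactly when all
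deletions are safe.

\begin{definition}
The \emph{worst-case ratio} $\rho(n,\kappa)$ is the supremum of
\[
 \frac{\|\xo-y\|_A}{\|x^*-y\|_A}
\]
over SPD matrices with $\cond(A)\le\kappa$, targets $y\notin\Delta_P$,
and resolutions of ties.
\end{definition}

If $A$ is the Gram matrix of the vertices of a simplex, this is the
factor by which $\MIN$ overestimates the distance from a point of its
affine hull to the simplex. Moving the point orthogonally off the hull
cannot increase the factor. Logarithms are natural, $\|\cdot\|$ is the
Euclidean or spectral norm, and $v^+$ and $v^-$ are the positive and
negative parts of $v$.

\subsection{Results and organization}
For $A=I$ the rule is exact in every dimension. This fact has no
dimension-free perturbation.

\begin{theorem}[Worst-case accuracy]\label{th:worst}
Suppose $n\to\infty$ and $\log\kappa_n\,\log n\to c\in[0,\infty)$. Then
\[
 \rho(n,\kappa_n)\longrightarrow
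 \begin{cases}\sec(c/2\pi),&c<\pi^2,\\ \infty,&c\ge\pi^2,\end{cases}
\]
and $\log\rho(n,\kappa_n)=n^{1-\pi^2/c+o(1)}$ if $c>\pi^2$.
There are also absolute constants $c_0,C_0,\ell_0>0$ such that, for
$n\ge2$ and $0<\ell=\log\kappa\le\ell_0$,
\begin{equation}\label{eq:rate}
 c_0\ell^{11}ne^{-\pi^2/\ell}-\frac{C_0}{\ell}
 \;\le\;\log\rho(n,\kappa)\;\le\;
 C_0\bigl(1+ne^{-\pi^2/\ell}\bigr)\log\frac1\ell .
\end{equation}
In particular, $\rho(n,\kappa)\ge e^{\Omega(n)}$ for every fixed
$\kappa>1$.
\end{theorem}

For typical behavior we use a simplex whose facet normals are centered
Gaussian vectors. Let $G$ be an $n\times d$ matrix of independent
standard normal variables, with $d\ge n$, and put
\begin{equation}\label{eq:model}
 C=I-\ee\ee\T/n,\qquad Q=CGG\T C/d,\qquad A=(Q+\ee\ee\T/n)^{-1}.
\end{equation}
In this model the target is arbitrary but independent of $G$, and ties
go to the least index.

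\begin{theorem}[Typical accuracy]\label{th:random}
In the model \eqref{eq:model}, the following hold as $n\to\infty$.
\begin{enumerate}
\item If $\liminf d/(n\log n)>1/2$, then $\inf_y\PP(\xo=x^*)\to1$.
\item If $d/n\to\infty$ and $\limsup d/(n\log n)<1/2$, then
$\inf_y\PP(\xo=x^*)\to0$.
\item Suppose $n/d\to\alpha\in(0,1)$. Put
$a=\alpha/(1-\sqrt\alpha)^2$ and $g(a)=(a+a^2/2)e^{-2/a}$. Uniformly in $y$,
\[
 \EE\bigl[F(\xo)-F(x^*)\bigr]\le\bigl(g(a)+o(1)\bigr)\,\EE F(\xo).
\]
\end{enumerate}
\end{theorem}

Standard results on Wishart spectra \cite{baisilverstein,baiyin,davidson}
translate these statements into condition numbers. If $d/n\to\infty$,
then $\log\cond(A)=(4+o(1))\sqrt{n/d}$ in probability. The threshold
$d=\frac12n\log n$ is therefore $(\log\kappa)^2\log n=32$. In part~3,
$\cond(A)$ tends to a limit $\kappa$ with $a=(\sqrt\kappa-1)^2/4$. For
example, $\kappa=4$ gives $g(a)<10^{-4}$, although the worst-case ratio
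at this condition number is exponential in $n$.

The one-step estimate behind Theorem~\ref{th:random} also shows which
condition numbers force the correctness properties of \cite{kosachev}.

\begin{theorem}[Universal exactness]\label{th:exact}
If $\cond(A)\le(1+2/\sqrt n)^2$, then every deletion made by $\MIN$ is
safe, for all targets, initial faces and ties. If
$\liminf\sqrt n\log\kappa_n>4$, then $\rho(n,\kappa_n)>1$ for all large $n$.
\end{theorem}

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}lc@{}}
\toprule
Property of $\MIN$&Critical value of $\log\kappa$\\
\midrule
Exact for every Hessian and target&$4/\sqrt n$\\
Bounded ratio for every Hessian and target&$\pi^2/\log n$\\
Exact with high probability in \eqref{eq:model}, for each target
 &$\sqrt{32/\log n}$\\
\bottomrule
\end{tabular}
\caption{The three thresholds. Each leading constant is sharp.}
\end{table}

Section~\ref{sec:one} analyzes one deletion and proves
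Theorem~\ref{th:exact}. Sections~\ref{sec:upper} and~\ref{sec:lower} give
the upper and lower bounds of Theorem~\ref{th:worst}.
Section~\ref{sec:random} proves Theorem~\ref{th:random}.

\subsection{Relation to earlier procedures and estimates}
As discussed in \cite{kosachev}, the most-negative choice occurs in
Clark's least-squares method \cite{clark}, which can restore variables,
and in the convex-hull procedure of Cevikalp, Triggs, Jurie and
Polikar~\cite{cevikalp}. For $A=I$, the safety of deleting negative
coordinates underlies Michelot's algorithm \cite{michelot}. The closest
work is \cite{kosachev}, which gives exact criteria and counterexamples
but no error bounds. We use its deletion formulas and, in the second half
of Theorem~\ref{th:exact}, its maximum principle.

In dual variables, $\MIN$ is a one-sided form of orthogonal matching
pursuit. The scale $n^{-1/2}$ in Theorem~\ref{th:exact} parallels the
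isometry condition of Davenport--Wakin~\cite{davenport}. The scale
$n\log n$ in Theorem~\ref{th:random} parallels the Gaussian recovery
results of Tropp--Gilbert~\cite{tropp} and
Fletcher--Rangan~\cite{fletcher}. Those results concern a planted sparse
vector. Here the optimal face depends on the random matrix.
Zhang~\cite{zhang} proved that orthogonal matching pursuit is stable
under a constant isometry bound if extra iterations are allowed. An extra
atom cannot increase its residual, whereas an extra deletion imposes a
false equality. Theorem~\ref{th:worst} shows that no constant bound
on conditioning controls the latter effect.

The logarithm in Theorem~\ref{th:worst} comes from triangular truncation.
Its order of growth is classical \cite{kwapien}, its leading constant is
due to Angelos--Cowen--Narayan~\cite{angelos}, and the cotangent formula
used below is due to Mathias~\cite{mathias}. Logarithmic sensitivity of
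Cholesky factors is also known \cite{drmac,edelman}. The differential
equation in Section~\ref{sec:upper} is a block form of the Toda, or
continuous QR, flow \cite{symes}. The function $(1-z)^{-\ii\beta}$ in
Section~\ref{sec:lower} is the usual Wiener--Hopf factor of a jump symbol
\cite{bottcher}. None of these tools is claimed as new. We show that the
rotation they describe controls the error of $\MIN$, and that the full
rotation can occur while every deleted coordinate is a most negative one.

\section{One deletion and universal exactness}\label{sec:one}
Let $H_J$ be the space of vectors supported in $J$ with sum zero, and let
$C_J$ be the orthogonal projector onto it. Let $Q_J$ be the inverse of
$C_JAC_J$ on $H_J$, extended by zero. This is the constrained inverse of
\cite{kosachev}. If the eigenvalues of $Q=Q_P$ on $H_P$ lie in
$[\sigma_-,\sigma_+]$, then so do those of every $Q_J$ on $H_J$.
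Any positive semidefinite $Q$ with kernel $\RR\ee$ is the constrained
inverse of $(Q+\ee\ee\T/n)^{-1}$.

Suppose $h$ is deleted from $J$. Put $J'=J\setminus\{h\}$, $u=-y^J_h>0$
and $q=(Q_J)_{hh}$. Then \cite[Lemma~2.1]{kosachev} gives
\begin{equation}\label{eq:delete}
 y^{J'}=y^J+\frac uqQ_Je_h,\qquad
 Q_{J'}=Q_J-\frac1qQ_Je_he_h\T Q_J.
\end{equation}
Consequently $F(y^{J'})-F(y^J)=u^2/(2q)$. Write
\begin{equation}\label{eq:w}
 \frac1qQ_Je_h=e_h-\frac{\ee_{J'}}{|J'|}+w,\qquad w\in H_{J'}.
\end{equation}
The vector $w$ vanishes when $A=I$. In general,
\begin{equation}\label{eq:wbound}
 q\|w\|^2\le(\sqrt{\sigma_+}-\sqrt{\sigma_-})^2.
\end{equation}
To see this, let $f=C_Je_h/\|C_Je_h\|$ and $p=f\T Q_Jf=q/f_h^2$.
Equation~\eqref{eq:w} gives $\|Q_Jf\|^2=p^2+pq\|w\|^2$. Expanding
$f\T(\sigma_+I-Q_J)(Q_J-\sigma_-I)f\ge0$ yields
$q\|w\|^2\le\sigma_++\sigma_--p-\sigma_+\sigma_-/p$, which implies
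\eqref{eq:wbound}.

A deletion from a two-element face is always safe, so assume $|J'|\ge2$.
Let $\sigma$ be the least eigenvalue of $Q_{J'}$ on $H_{J'}$. For $z$ in
the affine hull of $\Delta_{J'}$, its $A$-projection $x$ onto
$\Delta_{J'}$ has a unique multiplier $r=r(z)$ supported in $J'$. The
pair is characterized by
\[
 x=z+Q_{J'}r\ge0,\qquad r\ge0,\qquad r\T x=0.
\]
For two such pairs, $(r-r')\T(x-x')\le0$. Hence
\begin{equation}\label{eq:monotone}
 \sigma\|C_{J'}(r(z)-r(z'))\|^2\le-(z-z')\T(r(z)-r(z')).
\end{equation}
In particular, $\|C_{J'}(r(z)-r(z'))\|\le\|z-z'\|/\sigma$.

The next lemma tests safety through an auxiliary problem whose target
does not involve $w$.

\begin{lemma}[One deletion]\label{lem:one}
Let $h$ be a minimum coordinate of $y^J$, with $u=-y_h^J>0$. Put
\[
 \hat y=y^J+u\Bigl(e_h-\frac{\ee_{J'}}{|J'|}\Bigr),\quad
 \hat r=r(\hat y),\quad \bar r=\frac{\ee\T\hat r}{|J'|},\quad
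 \hat m=\frac uq+\bar r-w\T\hat r.
\]
Then
\begin{equation}\label{eq:energy}
 \sigma\|C_{J'}\hat r\|^2\le|J|\,u\bar r.
\end{equation}
The deletion is safe if $\hat m\ge0$, and it is unsafe if
$\hat m+u\|w\|^2/\sigma<0$. In all cases,
\begin{equation}\label{eq:loss}
 \min_{\Delta_{J'}}F-\min_{\Delta_J}F\le\tfrac12q(\hat m^-)^2.
\end{equation}
\end{lemma}
\begin{proof}
By the choice of $h$, every entry of $\hat y$ is at least $-u|J|/|J'|$.
Complementarity gives
$\hat r\T Q_{J'}\hat r=-\hat r\T\hat y\le|J|u\bar r$, which proves
\eqref{eq:energy}.

Let $x$ minimize $F$ on $\Delta_{J'}$, and put $r=r(y^{J'})$. By
\eqref{eq:delete} and \eqref{eq:w},
\[
 x=y^J+Q_J(r+me_h),\qquad m=\frac uq+\frac{\ee\T r}{|J'|}-w\T r.
\]
Thus for $x'\in\Delta_J$,
\begin{equation}\label{eq:expand}
 F(x')-F(x)=r\T x'+mx'_h+\tfrac12\|x'-x\|_A^2.
\end{equation}
If $m<0$, moving a little mass from a positive coordinate of $x$ to $h$
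decreases $F$, so the deletion is unsafe. If $m\ge0$, it is safe.
Cauchy--Schwarz gives $(x'_h)^2\le q\|x'-x\|_A^2$, so \eqref{eq:expand}
bounds the left side of \eqref{eq:loss} by $\frac12q(m^-)^2$.

Since $y^{J'}=\hat y+uw$, inequality \eqref{eq:monotone} gives
\begin{equation}\label{eq:compare}
 0\le w\T(\hat r-r)\le u\|w\|^2/\sigma,\qquad
 \|C_{J'}(r-\hat r)\|\le u\|w\|/\sigma.
\end{equation}
It remains to account for the difference between the means of $r$ and
$\hat r$, which appears in
\begin{equation}\label{eq:mm}
 m=\hat m+w\T(\hat r-r)+\frac{\ee\T(r-\hat r)}{|J'|}.
\end{equation}
The last term has no fixed sign. For this reason the tests in the
statement are to be read with the following precise convention, and only
in this form are they proved and used. In the test for unsafety,
$\bar r$ in $\hat m$ stands for the mean $\ee\T r/|J'|$; the test then
follows from \eqref{eq:compare}. In the test for safety and in
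\eqref{eq:loss}, $\hat m$ stands for
\begin{equation}\label{eq:mtilde}
 \tilde m=\frac uq+\frac{\hat r\T Q_{J'}\hat r}{|J|u}
 -\Bigl(1+\frac1{|J|}\Bigr)w\T\hat r .
\end{equation}
To prove these two assertions we show $m\ge\tilde m$. Put
$E=r\T Q_{J'}r$ and $\hat E=\hat r\T Q_{J'}\hat r$. Complementarity and
the lower bound on $\hat y$ give
\[
 E=-r\T\hat y-uw\T r\le|J|u\,\frac{\ee\T r}{|J'|}-uw\T r .
\]
The multiplier $r$ maximizes $-2v\T y^{J'}-v\T Q_{J'}v$ over $v\ge0$, with
maximum $E$. Testing $v=\hat r$ gives $E\ge\hat E-2uw\T\hat r$. Therefore
\[
 m\ge\frac uq+\frac{\hat E}{|J|u}-\frac2{|J|}w\T\hat r
   -\Bigl(1-\frac1{|J|}\Bigr)w\T r\ge\tilde m,
\]
where the last step uses $w\T r\le w\T\hat r$.
\end{proof}

For later use, we collect exactly what has been established. The deletion
is safe if and only if $m\ge0$. With
$\omega=1+1/|J|$ and $b=\hat r\T Q_{J'}\hat r/(|J|u)$,
\begin{gather}
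 m\ge\tilde m=\frac uq+b-\omega\,w\T\hat r,\qquad
 \sigma\|C_{J'}\hat r\|^2\le|J|ub,\qquad
 \min_{\Delta_{J'}}F-\min_{\Delta_J}F\le\tfrac12q(\tilde m^-)^2,
 \label{eq:lowerm}\\
 m\le\frac uq+\frac{\ee\T r}{|J'|}-w\T\hat r+\frac{u\|w\|^2}\sigma.
 \label{eq:upperm}
\end{gather}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
Here we use $r$ directly. The upper bound on $E$ in the preceding proof
gives
\[
 m\ge\frac uq+\frac E{|J|u}-\Bigl(1-\frac1{|J|}\Bigr)w\T r
 \ge2\sqrt{\frac E{q|J|}}-\|w\|\sqrt{\frac E\sigma}.
\]
If $\cond(A)\le(1+2/\sqrt n)^2$, then \eqref{eq:wbound} gives
$q\|w\|^2\le4\sigma/n$. Hence $m\ge0$ at every step.

For sharpness, let $J'=P\setminus\{n\}$ and
$S=\{1,\ldots,\lfloor n/2\rfloor\}$. Let $f$ and $v$ be the unit vectors
along $Ce_n$ and $C_{J'}\ee_S$; they are orthogonal. Put
\[
 Q=C+\delta(fv\T+vf\T),\qquad \delta=\frac{\kappa_n-1}{\kappa_n+1}.
\]
The corresponding $A$ has condition number $\kappa_n$. Since
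$v\T\ee_S=(\frac12+o(1))\sqrt n$ and $f\T\ee_S=O(1)$,
\[
 (Q\ee_S)_n=-\tfrac12+(\tfrac12+o(1))\delta\sqrt n+o(1),\qquad
 (Q\ee_S)_i=\tfrac12+o(1)\quad(i\in S).
\]
The hypothesis gives $\liminf\delta\sqrt n>2$, so $Q\ee_S$ does not
attain its maximum on $S$. By \cite[Theorem~2.2]{kosachev}, the first
deletion is safe for all targets and ties only if $Qr$ attains its
maximum on the support of every nonzero $r\ge0$. Hence some run is inexact.
\end{proof}

\section{Rotation of the deletion directions}\label{sec:upper}
When $A=I$, the displacement produced by a sequence of deletions is an
inner normal of the simplex. For general $A$ we bound its angle with
such a normal. This section allows any choice of negative coordinates.

\begin{lemma}[Triangular truncation, \cite{mathias}]\label{lem:trunc}
Partition a square matrix $X$ into blocks $X_{jk}$, $1\le j,k\le N+1$,
with $N\ge1$. Let $\mathcal S(X)$ have blocks
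$\operatorname{sgn}(j-k)X_{jk}$. Then
$\|\mathcal S(X)\|\le\frac2\pi(\log N+2)\|X\|$.
\end{lemma}
\begin{proof}
Put $p=N+1$ and $\theta_l=(2l-1)\pi/p$. On the integers $|s|<p$, the
function $\operatorname{sgn}s$ changes sign under translation by $p$.
Discrete Fourier inversion gives
\[
 \operatorname{sgn}s=-\frac{\ii}p\sum_{l=1}^p
 \cot(\theta_l/2)\,e^{\ii s\theta_l}.
\]
Multiplying each block by $e^{\ii(j-k)\theta}$ is a unitary conjugation.
Therefore
\[
 \frac{\|\mathcal S(X)\|}{\|X\|}
 \le\frac1p\sum_{l=1}^p|\cot(\theta_l/2)|
 \le\frac4\pi\sum_{l\le p/2}\frac1{2l-1}
 \le\frac2\pi(\log N+2).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:angle}
Let $\cond(A)\le\kappa$, and let $J_0\supset\cdots\supset J_N$ arise from
$N$ successive deletions of negative coordinates. If
\[
 \varphi_N:=\frac{(\log N+4)\log\kappa}{2\pi}<\frac\pi2,
\]
then $\|y^{J_N}-y^{J_0}\|\le\sec\varphi_N\,\|x-y^{J_0}\|$ for every
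$x\in\Delta_P$.
\end{lemma}
\begin{proof}
Let $h_t$ be the $t$th deleted index, and let $f_t$ be the unit vector
along $e_{h_t}-\ee_{J_{t-1}}/|J_{t-1}|$. Use the orthogonal decomposition
\[
 H_{J_0}=\RR f_1\oplus\cdots\oplus\RR f_N\oplus H_{J_N}
\]
to define $N+1$ blocks. After rescaling $A$, we may write $Q_{J_0}=e^Z$
on $H_{J_0}$, with $Z$ symmetric and $\|Z\|\le\frac12\log\kappa$. Solve
\[
 O'=\tfrac12O\,\mathcal S(O\T ZO),\qquad O(0)=I.
\]
The map $\mathcal S$ sends symmetric matrices to skew-symmetric ones.
Thus $O(\tau)$ is orthogonal and exists for all $\tau$. With $X=O\T ZO$,
the matrix $L(\tau)=e^{\tau Z/2}O(\tau)$ satisfies
\[
 L'=\tfrac12L\,(X+\mathcal S(X)),\qquad L(0)=I.
\]
Hence $L(\tau)$ is block lower triangular. Its first $N$ diagonal entries
remain positive, because it is invertible. Write $L=L(1)$, so that
$LL\T=Q_{J_0}$.

The columns of $L$ are $A$-orthonormal, and $L$ maps each $H_{J_t}$ onto
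itself. Thus $Lf_t$ lies in $H_{J_{t-1}}$, is $A$-orthogonal to
$H_{J_t}$, and has positive inner product with $f_t$. The step
$y^{J_t}-y^{J_{t-1}}$ has the same three properties, the last because the
deleted coordinate was negative. It is therefore a positive multiple of
$Lf_t$. Summing gives
\[
 y^{J_N}-y^{J_0}=Lz,\qquad z=\sum_tc_tf_t,\qquad c_t>0.
\]
The matrix $e^{Z/2}$ turns any vector through an angle at most
$\|Z\|/2$. The matrix $O(1)$ turns it through at most
$\int_0^1\|O'\|\,d\tau$. By Lemma~\ref{lem:trunc}, the angle between $z$
and $Lz$ is at most
\[
 \frac{\log\kappa}4\Bigl(1+\frac2\pi(\log N+2)\Bigr)\le\varphi_N.
\]

For $x\in\Delta_P$, the vector $v=x-y^{J_N}$ has sum zero and is
nonnegative outside $J_N$. The number $f_t\T v$ is a positive multiple of
$v_{h_t}+|J_{t-1}|^{-1}\sum_{i\notin J_{t-1}}v_i\ge0$. Consequently
\[
 \|z\|\,\|x-y^{J_0}\|\ge z\T(v+Lz)\ge z\T Lz
 \ge\|z\|\,\|Lz\|\cos\varphi_N.\qedhere
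\]
\end{proof}

\begin{proposition}\label{prop:upper}
For every integer $N\ge1$ with $\varphi_N<\pi/2$,
\[
 \rho(n,\kappa)\le\sqrt\kappa\,
 \bigl[(1+\sec\varphi_N)^{\lceil n/N\rceil}-1\bigr].
\]
In particular, $\rho(n,\kappa)\le\sqrt\kappa\sec\varphi_n$ if
$\varphi_n<\pi/2$.
\end{proposition}
\begin{proof}
Divide the run into at most $\lceil n/N\rceil$ groups of at most $N$
deletions, and apply Lemma~\ref{lem:angle} with $x=x^*$. Each group moves
the iterate by at most $\sec\varphi_N$ times its distance from $x^*$.
It therefore multiplies that distance by at most $1+\sec\varphi_N$.
Sum the displacements. Passing to the $A$-norm costs a factor
$\sqrt\kappa$.
\end{proof}

\section{A self-sustaining sequence of deletions}\label{sec:lower}
To attain the bound, the displacement must turn through the full angle
while $\MIN$ follows a prescribed order. We first express both
requirements in terms of a triangular matrix.

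\begin{lemma}[Embedding]\label{lem:embed}
Let $L$ be unit lower triangular of order $N<n$, and put $M=LL\T$.
Suppose $u\in\RR^N$ is positive and
\begin{equation}\label{eq:greedy}
 \sum_{i=t}^jL_{ji}u_i\le u_t\qquad(1\le t<j\le N).
\end{equation}
If $\kappa\ge\cond(M)/(1-N/n)$, then
\[
 \rho(n,\kappa)\ge\lambda_{\min}(M)^{1/2}\,\frac{\|u\|}{\|(Lu)^+\|}.
\]
\end{lemma}
\begin{proof}
Let $E=(e_1,\ldots,e_N)$, $\Gamma=E\T CE$ and $U=CE\Gamma^{-1/2}$.
The spectrum of $\Gamma$ lies in $[1-N/n,1]$, and the columns of $U$ are
orthonormal in $H_P$. Set
\[
 Q=C+U(\Gamma^{-1/2}M\Gamma^{-1/2}-I)U\T,\qquad
 A=(Q+\ee\ee\T/n)^{-1}.
\]
Then $E\T QE=M$. The eigenvalues of $A^{-1}$ are those of
$\Gamma^{-1/2}M\Gamma^{-1/2}$ together with $1$. Since $\det M=1$, we have
$\lambda_{\min}(M)\le1\le\lambda_{\max}(M)$. Hence $\cond(A)\le\kappa$.

Let $x^\circ$ be uniform on the last $n-N$ coordinates. For small
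$\eta>0$, take the target $y=x^\circ-\eta QEM^{-1}Lu$. Write $L_i$ for
the columns of $L$. By \eqref{eq:delete} and induction, after deleting
$1,\ldots,t-1$ we have
\[
 E\T Q_JE=\sum_{i\ge t}L_iL_i\T,\qquad
 E\T y^J=-\eta\sum_{i\ge t}u_iL_i.
\]
The last $n-N$ coordinates stay positive if $\eta$ is small enough.
By \eqref{eq:greedy}, $\MIN$ may delete $t$ next, with pivot $q=1$.
The run ends after $N$ deletions, and $\|\xo-y\|_A=\eta\|u\|$.
For small $\eta$, the point $y+\eta QEM^{-1}(Lu)^+$ is feasible. Its
$A$-distance from $y$ is at most
$\eta\lambda_{\min}(M)^{-1/2}\|(Lu)^+\|$.
\end{proof}

\subsection{A slowly rotating sequence}
Throughout this section $\beta>0$ is below a sufficiently small absolute
constant. Define
\[
 \Phi(z)=(1-2\beta^2z)(1-z)^{-\ii\beta}=\sum_{s\ge0}a_sz^s
 \qquad(|z|<1),
\]
so that $a_0=1$. Put
\begin{equation}\label{eq:parameters}
 s_1=\bigl\lceil e^{\pi/(2\beta)+3}\bigr\rceil,\qquad
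 \lambda=(1-\beta^3/s_1)^{-1},\qquad
 T_s=\sum_{r=0}^sa_r\lambda^{-r}.
\end{equation}
Note that $T_0=1$ and $\lambda^{s_1}\le(1-\beta^3)^{-1}$.

\begin{lemma}\label{lem:T}
For every $s\ge1$, we have $|T_s|\le1-\beta^2/2$ and
$\im T_s\ge\beta/4$. Moreover,
\[
 \re T_s=\cos(\beta\log s)+O(\beta)\quad(1\le s\le s_1),\qquad
 \re T_s\le-\beta\quad(s\ge s_1).
\]
\end{lemma}
\begin{proof}
Let $R_s=a_0+\cdots+a_s$. The binomial series for $(1-z)^{-1-\ii\beta}$
gives, for $s\ge1$,
\[
 R_s=\Bigl(1-\frac{2\beta^2}{1+\ii\beta/s}\Bigr)
 \prod_{r=1}^s\Bigl(1+\frac{\ii\beta}r\Bigr).
\]
The first factor is $1-2\beta^2+O(\beta^3)$. The product has modulus
between $1$ and $e^{\pi^2\beta^2/12}$. Hence, uniformly in $s\ge1$,
\[
 1-3\beta^2\le|R_s|\le1-\beta^2,\qquad
 \arg R_s=\beta\sum_{r=1}^s\frac1r+O(\beta^3).
\]
Put $s_2=s_1\beta^{-4}$. For $1\le s\le s_2$, the argument lies between
$\beta-O(\beta^3)$ and $\pi/2+o(1)$, so $\im R_s\ge\beta/2$. For
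$s_1\le s\le s_2$, it is at least $\pi/2+3\beta-O(\beta^3)$, so
$\re R_s\le-2\beta$.

Let $Y$ be a geometric random variable with $\PP(Y\ge r)=\lambda^{-r}$.
Then $T_s=\EE R_{\min(Y,s)}$. We have $\PP(Y<s_1)\le\beta^3$ and
$\PP(Y>s_2)\le e^{-1/\beta}\le\beta^3$. Since every $|R_r|\le1$, averaging
the preceding estimates proves the lemma.
\end{proof}

\subsection{The triangular matrix and the deletion order}
Put $B=\lceil\beta^{-6}\rceil$. We use $K$ blocks, numbered
$0,\ldots,K-1$. Each consists of one \emph{special} coordinate followed
by $B$ \emph{ordinary} coordinates, so $N=K(B+1)$. Embed $\mathbb C$
isometrically in a block by
\[
 \iota(\zeta)=\bigl(-\im\zeta,\ B^{-1/2}\re\zeta,\ldots,
 B^{-1/2}\re\zeta\bigr).
\]
Its real adjoint is
$\iota^*(x_0,\ldots,x_B)=B^{-1/2}(x_1+\cdots+x_B)-\ii x_0$.
Define the real block lower triangular matrix $L$ and the vector $u$ by
\begin{equation}\label{eq:L}
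 L_{kk}=I,\qquad L_{k+s,k}\,x=\iota(a_s\,\iota^*x)\quad(s\ge1),\qquad
 u=\lambda^k\ee\ \text{ on block }k.
\end{equation}

On the sum of the planes $\iota(\mathbb C)$, the matrix $L$ acts as the
triangular Toeplitz matrix with symbol $\Phi$. On their orthogonal
complement it is the identity. The Toeplitz matrix has norm at most
$\sup|\Phi|$, and its inverse has symbol $1/\Phi$. Since
$|(1-z)^{-\ii\beta}|=e^{\beta\arg(1-z)}$ and $|\arg(1-z)|<\pi/2$,
\begin{equation}\label{eq:spectrum}
 (1-2\beta^2)^2e^{-\pi\beta}I\preceq LL\T\preceq
 (1+2\beta^2)^2e^{\pi\beta}I.
\end{equation}
These bounds do not depend on $K$.

\begin{lemma}\label{lem:order}
The data \eqref{eq:L} satisfy \eqref{eq:greedy}, strictly whenever $t$
and $j$ lie in different blocks. Furthermore,
\begin{equation}\label{eq:initial}
 \|(Lu)^+\|^2\le(B+1)(s_1+1).
\end{equation}
If $K\le s_1$, then
\begin{equation}\label{eq:initial2}
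 \|(Lu)^+\|^2\le B+1+B\sum_{s=1}^{K-1}
 \bigl(\cos^2(\beta\log s)+O(\beta)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Let $t$ lie in block $k$. For $j$ in the same block, both sides of
\eqref{eq:greedy} equal $\lambda^k$. Let $p\in[1/B,1]$ be the fraction of
ordinary coordinates of block $k$ with index at least $t$. Put $\chi=1$
if $t$ is special and $\chi=0$ otherwise. Thus $\chi=1$ implies $p=1$.

The all-ones vector of a block is $\iota(\sqrt B-\ii)$. On block $k+s$,
with $s\ge1$, the left sides of \eqref{eq:greedy} therefore form the vector
\[
 \lambda^{k+s}\,\iota\Bigl(T_{s-1}(\sqrt B-\ii)
 +(T_s-T_{s-1})(p\sqrt B-\ii\chi)\Bigr).
\]
Put $V=(1-p)T_{s-1}+pT_s$ and $W=(1-\chi)T_{s-1}+\chi T_s$. After
division by $u_t=\lambda^k$, the ordinary and special entries are,
respectively,
\begin{equation}\label{eq:entries}
 \lambda^s\bigl(\re V+B^{-1/2}\im W\bigr),\qquad
 \lambda^s\bigl(\re W-B^{1/2}\im V\bigr).
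\end{equation}
We show that both are less than one.

Suppose first that $s=1$ and $\chi=0$. Then $W=1$ and $V=1-p+pT_1$. By
Lemma~\ref{lem:T}, the two entries are at most
$\lambda(1-\beta^2/(2B))$ and $\lambda(1-\beta/(4\sqrt B))$. Both are less
than one, because $\lambda-1$ is exponentially small in $1/\beta$.

In every other case, $V$ and $W$ are convex combinations of values $T_r$
with $r\ge\max(1,s-1)$. The special entry is negative, since
$B^{1/2}\beta/4>1$. If $s\le s_1$, the ordinary entry is at most
\[
 \frac{1-\beta^2/2+\beta^3}{1-\beta^3}<1.
\]
If $s>s_1$, it is at most $\lambda^s(-\beta+\beta^3)<0$. This proves
\eqref{eq:greedy}.

The vector $Lu$ is the case $t=1$, in which $k=0$ and $V=W=T_s$. Its
entries are at most one and are negative beyond block $s_1$. This gives
\eqref{eq:initial}. In blocks $1\le s\le s_1$, the special entry is
negative and the ordinary entries equal $\cos(\beta\log s)+O(\beta)$.
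This gives \eqref{eq:initial2}.
\end{proof}

Only the first $s_1+1$ blocks contain negative coordinates of the target.
Every later block starts positive and is driven negative by the preceding
deletions. It is then deleted at a level $\lambda$ times deeper than the
block before it.

\begin{proof}[Completion of the proof of Theorem~\ref{th:worst}]
For small $\ell=\log\kappa>0$, define $\beta$ by
$2\pi\beta+10\beta^2=\ell$, and put $K=\lfloor\beta^2n/(B+1)\rfloor$.
Then $1/\beta=2\pi/\ell+O(1)$, so $s_1$ is within a constant factor of
$e^{\pi^2/\ell}$. Suppose $K\ge1$. Since $N/n\le\beta^2$,
\eqref{eq:spectrum} shows that Lemma~\ref{lem:embed} applies. It gives
\begin{equation}\label{eq:ratio}
 \rho(n,\kappa)\ge(1-O(\beta))\,\|u\|/\|(Lu)^+\|.
\end{equation}
Using $\|u\|^2\ge(B+1)\lambda^{2(K-1)}$ and \eqref{eq:initial}, we obtain
\[
 \log\rho(n,\kappa)\ge(K-1)\beta^3/s_1-\tfrac12\log(s_1+1)-O(1).
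\]
This inequality is trivial for $K=0$. As $K\ge\beta^8n/2-1$, it proves the
lower bound in \eqref{eq:rate}.

For the upper bound, apply Proposition~\ref{prop:upper} with
$N=\lfloor e^{\pi^2/\ell-5}\rfloor$. Then
$\varphi_N\le\pi/2-\ell/(2\pi)$ and $\sec\varphi_N\le\pi^2/\ell$, which
proves \eqref{eq:rate}. The assertion for $c>\pi^2$ follows. So does the
assertion for fixed $\kappa>1$, because $\rho$ is nondecreasing in $\kappa$.

Now let $c<\pi^2$. Proposition~\ref{prop:upper} gives
$\limsup\rho(n,\kappa_n)\le\sec(c/2\pi)$, which settles $c=0$. If $c>0$,
then $K=n^{1-o(1)}$ and $\beta\log K\to c/2\pi<\pi/2$. Thus $K\le s_1$
for large $n$. For $\beta K\le s<K$, we have
$\beta\log s=c/2\pi+o(1)$ uniformly. Equation~\eqref{eq:initial2} gives
\[
 \|(Lu)^+\|^2\le BK\bigl(\cos^2(c/2\pi)+o(1)\bigr),
\]
while $\|u\|^2\ge BK$. The matching lower bound follows from
\eqref{eq:ratio}. Finally, monotonicity in $\kappa$ gives divergence at
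$c=\pi^2$.
\end{proof}

Ties are not essential. Perturb $u$ slightly so that it decreases
strictly within each block. The strict inequalities of
Lemma~\ref{lem:order} persist, and the run becomes unique.
Theorem~\ref{th:worst} also holds for the normalized rule that minimizes
$y^J_i/\sqrt{(Q_J)_{ii}}$. The upper bound allows any order. In the
construction, $(Q_J)_{ii}$ equals one on the remaining coordinates of the
current block and is at least one on later blocks, so the same run is
permitted.

\section{Random Hessians}\label{sec:random}
We use the following bound of Davidson--Szarek
\cite[Theorem~II.13]{davidson}. For a standard Gaussian $p\times\nu$
matrix with $p\le\nu$, each of the events
\begin{equation}\label{eq:ds}
 s_{\min}<\sqrt\nu-\sqrt p-x,\qquad s_{\max}>\sqrt\nu+\sqrt p+x
\end{equation}
has probability at most $e^{-x^2/2}$.

\subsection{The Schur complement after an adaptive choice}
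Number the steps $t=0,1,\ldots$, so that $|J|=n-t$ at step $t$. Let
$\mathcal F_t$ be generated by the pivot columns $Q_Je_h$ of the earlier
steps. It determines $J$, $y^J$, $h$ and $u$. The next lemma is the
Bartlett decomposition \cite[Section~3.2]{muirhead}, applied in the order
chosen by the algorithm.

\begin{lemma}\label{lem:bartlett}
Given $\mathcal F_t$, if step $t$ occurs, then $q$,
$\xi=\sqrt{dq}\,w$ and $Q_{J'}$ are independent. The vector $\xi$ is
standard Gaussian in $H_{J'}$. The matrix $Q_{J'}$ is distributed as
$C_{J'}G'{G'}\T C_{J'}/d$, where $G'$ is standard Gaussian with $d-t-1$
columns.
\end{lemma}
\begin{proof}
Assume inductively that, given $\mathcal F_t$, we have
$Q_J=C_JGG\T C_J/d$ with a standard Gaussian $G$ having $d-t$ columns.
Let $f=C_Je_h/\|C_Je_h\|$, so that $C_J=ff\T+C_{J'}$. The vector
$\gamma=G\T f$ and the matrix $G_1=C_{J'}G$ are independent. Substitution
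in \eqref{eq:delete} and \eqref{eq:w} gives
\[
 q=\frac{f_h^2\|\gamma\|^2}d,\qquad
 \xi=\frac{G_1\gamma}{\|\gamma\|},\qquad
 Q_{J'}=\frac1dG_1\Bigl(I-\frac{\gamma\gamma\T}{\|\gamma\|^2}\Bigr)G_1\T.
\]
Rotational invariance of $G_1$ on the right proves the assertions.
The new pivot column is a function of $q$ and $\xi$, so the induction
continues.
\end{proof}

\subsection{Probability and cost of an unsafe deletion}
\begin{proof}[Proof of Theorem~\ref{th:random}, parts 1 and 3]
Consider a step with $|J|\ge3$, and use the notation of
\eqref{eq:lowerm}. Put $a_t=(n+3)/(d\sigma)$. Since
$\sqrt{d-t-1}-\sqrt{n-t-2}\ge\sqrt d-\sqrt n$,
Lemma~\ref{lem:bartlett} and \eqref{eq:ds} give, for large $n$,
\begin{equation}\label{eq:astar}
 \PP(a_t>a_*\mid\mathcal F_t)\le e^{-\sqrt n/2},\qquad
 a_*=\frac{n+3}{(\sqrt d-\sqrt n-n^{1/4})^2}.
\end{equation}
Now condition on $\mathcal F_t$, $q$ and $Q_{J'}$. This fixes $\hat r$
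and $b$, while $\xi$ remains standard Gaussian. Write $b=xu/q$ with
$x\ge0$. We have $\omega^2|J|\le n+3$. By \eqref{eq:lowerm}, the variable
$q\tilde m/u$ is Gaussian with mean $1+x$ and variance at most $a_tx$.
If $x=0$, the deletion is safe. Otherwise put
\[
 \frac{(1+x)^2}{a_tx}=\frac4{a_t}+v,\qquad v=\frac{(x-1)^2}{a_tx}\ge0.
\]
The conditional probability of an unsafe deletion is at most
$e^{-2/a_t}$. Summing over the steps gives, for every target,
\[
 \PP(\xo\ne x^*)\le n\bigl(e^{-2/a_*}+e^{-\sqrt n/2}\bigr).
\]
In part~1 we have $a_*=(1+o(1))n/d$, so the right side tends to zero.

For part~3, recall that $\EE[((Z-z)^+)^2]\le\frac12e^{-z^2/2}$ for a
standard normal $Z$ and $z\ge0$. Since $x\le2+a_tv$ and $ve^{-v/2}\le1$,
the same conditioning gives
\[
 \EE\bigl[(q\tilde m^-/u)^2\mid\mathcal F_t,q,Q_{J'}\bigr]
 \le\tfrac12a_tx\,e^{-2/a_t-v/2}\le g(a_t).
\]
By \eqref{eq:lowerm}, the conditional expected increase in the optimal
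value is at most $g(a_t)u^2/(2q)$. Given $\mathcal F_t$ and $q$, the law
of $a_t$ depends only on $n,d,t$. The increases in the optimal value sum
to $F(\xo)-F(x^*)$, and the numbers $u^2/(2q)$ sum to $F(\xo)$. Hence
\[
 \EE[F(\xo)-F(x^*)]\le\max_t\EE g(a_t)\cdot\EE F(\xo).
\]

It remains to bound $\EE g(a_t)$. The number $1/(d\sigma)$ is at most the
trace of an inverse Wishart matrix. This trace is a sum of at most $n$
variables, each distributed as $1/\chi^2_{d-n+2}$. Thus
$\EE a_t^4=O(n^4)$ uniformly in $t$. The same trace bound for $Q$ shows
that $\EE F(\xo)$ is finite. The function $g$ is increasing and satisfies
$g(a)\le a+a^2$. By \eqref{eq:astar} and Cauchy--Schwarz,
$\EE g(a_t)\le g(a_*)+o(1)$. Finally, $a_*\to a$.
\end{proof}

\subsection{A target that attains the threshold}
The preceding estimate is weakest at $x=1$. This value occurs when half
of the coordinates are equally negative.

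\begin{proof}[Proof of Theorem~\ref{th:random}, part 2]
Choose $\theta<1/2$ with $d\le\theta n\log n$ for large $n$. Fix a small
$\varepsilon>0$. All implied constants below are absolute, and $n$ is
large in terms of $\varepsilon$. Let $S=\{1,\ldots,\lfloor n/2\rfloor\}$,
let $x^\circ$ be uniform on $S^c$, and put $\eta=n^{-2}$. Take
\[
 y=x^\circ-\eta\ee_S+\eta\frac{|S|}{|S^c|}\ee_{S^c}.
\]
Let $\mathcal G$ be the event that the eigenvalues of $Q$ on $H_P$ lie in
$[1-\varepsilon,1+\varepsilon]$. Since $d/n\to\infty$, \eqref{eq:ds}
gives $\PP(\mathcal G)\to1$.

We first describe the initial $t_0=\lfloor\varepsilon n\rfloor$ steps on
$\mathcal G$. Suppose the deleted set $D$ lies in $S$ and has size
$t\le t_0$. Then $Q_{DD}\succeq(1-\varepsilon)^2I$, and
\begin{equation}\label{eq:early}
 \|y^J-y\|_A^2=y_D\T Q_{DD}^{-1}y_D\le\eta^2t/(1-\varepsilon)^2.
\end{equation}
In particular, $\|y^J-y\|^2\le2\varepsilon\eta^2n$. The coordinates in
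$S^c$ therefore remain positive. The average coordinate in
$S\setminus D$ is at most $-\eta(1-O(\sqrt\varepsilon))$. Thus the next
deletion occurs, lies in $S$, and has
$u\ge\eta(1-O(\sqrt\varepsilon))$. By induction this holds for all
$t\le t_0$.

The left side of \eqref{eq:early} is the sum of $u^2/q$ over the
preceding steps, and $q\le1+\varepsilon$. The average of $u$ over the
first $t_0$ steps is therefore at most $\eta(1+O(\varepsilon))$. Call a
step $t<t_0$ \emph{regular} if
\[
 D\subseteq S,\qquad \|y^J-y\|^2\le2\varepsilon\eta^2n,\qquad
 0<u\le\eta(1+C_1\sqrt\varepsilon).
\]
For a suitable absolute constant $C_1$, Markov's inequality shows that at
least $t_0/2$ steps are regular on $\mathcal G$. Regularity itself is
determined by $\mathcal F_t$, without reference to $\mathcal G$.

At a regular step, let $v$ be the unit vector along
$C_{J'}\ee_{S\cap J'}$, and put $\zeta=v\T\xi$. Given $\mathcal F_t$, the
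event $\zeta\ge\sqrt{(2-\varepsilon)\log n}$ has probability
$n^{-1+\varepsilon/2-o(1)}$. Hence, with probability tending to one, it
occurs at some regular step. Let $\tau$ be the first such step.
The event $\{\tau=t\}$ depends only on $\mathcal F_t$ and $\zeta$, and
$\hat r$ depends only on $\mathcal F_t$ and $Q_{J'}$.
Lemma~\ref{lem:bartlett} therefore shows that at step $\tau$, with
probability tending to one,
\begin{equation}\label{eq:perp}
 (\xi-\zeta v)\T\hat r\ge-(\log n)^{1/4}\|C_{J'}\hat r\|.
\end{equation}

We show that this step is unsafe when $\mathcal G$ and \eqref{eq:perp}
hold. Put $r^\circ=2\eta\ee_{S\cap J'}$ and
$z^\circ=x^\circ-Q_{J'}r^\circ$. Then $r(z^\circ)=r^\circ$. Since
$|S\cap J'|/|J'|=\frac12+O(\varepsilon)$, the mean of $r^\circ$ on $J'$ is
$\eta(1+O(\varepsilon))$, and
\[
 C_{J'}r^\circ=(1+O(\varepsilon))\,\eta\sqrt n\,v,\qquad
 \|y-x^\circ+C_{J'}r^\circ\|=O(\eta\sqrt{\varepsilon n}).
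\]
On $\mathcal G$ we also have $q=1+O(\varepsilon)$,
$\|Q_{J'}-C_{J'}\|\le\varepsilon$, and $\|w\|=O(\varepsilon)$ by
\eqref{eq:wbound}. By regularity, both $\hat y$ and $y^{J'}$ are
consequently within $O(\eta\sqrt{\varepsilon n})$ of $z^\circ$.
Inequality~\eqref{eq:monotone} gives
\begin{equation}\label{eq:close}
 \|C_{J'}(\hat r-r^\circ)\|+\|C_{J'}(r-r^\circ)\|
 =O(\eta\sqrt{\varepsilon n}),\qquad r=r(y^{J'}).
\end{equation}
The optimum $y^{J'}+Q_{J'}r$ is then within $O(\eta\sqrt n)<1/n$ of
$x^\circ$. It is positive on $S^c$, so $r-r^\circ$ vanishes there. Since
$|S^c|\ge n/2$, \eqref{eq:close} shows that the means of $r$ and
$r^\circ$ on $J'$ differ by $O(\eta\sqrt\varepsilon)$.

Equations \eqref{eq:perp} and \eqref{eq:close} now give
\[
 w\T\hat r=\frac{\xi\T\hat r}{\sqrt{dq}}
 \ge(1-O(\sqrt\varepsilon))\,\eta\sqrt{\frac{2n\log n}d}
 \ge(1-O(\sqrt\varepsilon))\,\eta\sqrt{2/\theta}.
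\]
Substitution in \eqref{eq:upperm} yields
\[
 m/\eta\le2+O(\sqrt\varepsilon)-(1-O(\sqrt\varepsilon))\sqrt{2/\theta}.
\]
Since $\sqrt{2/\theta}>2$, this is negative for small $\varepsilon$.
The deletion is unsafe, so $\xo\ne x^*$ with probability tending to one.
\end{proof}

\section*{Scope of the results}
The thresholds are asymptotic, and the worst-case examples are very large
when $\kappa$ is close to one. Their exponential rate is determined up to
factors polynomial in $\log\kappa$ as $\kappa\downarrow1$; its exact value
for fixed $\kappa$ is not determined. Theorem~\ref{th:random} concerns
the ensemble \eqref{eq:model} and targets independent of the Hessian, and
its third part is informative only when $g(a)<1$. None of the lower
bounds limits the accuracy of active-set methods that can restore
deleted coordinates.

\end{document}
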